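\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inprod}[2]{\langle #1,#2\rangle}
\newcommand{\KL}[2]{D(#1\,\|\,#2)}
\DeclareMathOperator{\arsinh}{arsinh}

\title{A Coding Theorem for Sequential Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequence of smooth, strongly convex stochastic problems in $d$ dimensions is to be solved with excess risk at most $\epsilon$ at every time, using as few stochastic gradients as possible. This is shown to be a source coding problem. For every prior on trajectories of minimizers, a tracker is constructed that meets the target however the minimizers move. It draws $O((T\sqrt d+\ell)/\epsilon)$ samples in $T$ steps, where $\ell$ is the number of nats that the prior needs to describe the actual trajectory to a resolution of order $\sqrt\epsilon$. Conversely, every tracker that always meets the target determines a prior for which it draws $\Omega((T\sqrt d+\ell)/\epsilon)$ samples on every slowly moving trajectory. For a bounded condition number, the two statements match up to constant factors in the cost and the resolution, uniformly in $d$ and $T$. Beyond the $T\sqrt d$ term, the minimax cost of any class of slow trajectories is therefore its metric entropy, and one model-free tracker attains the rate-distortion limit of every slow process with stationary increments. When abrupt changes are allowed, Gaussian mean estimation is shown to be the hardest case, trajectory by trajectory, up to logarithmic terms. The gradient noise needs only a bounded covariance.
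\end{abstract}

\section{Introduction}

A model that is refitted as its data drift should need fewer fresh samples than a model fitted from nothing. Wilson, Veeravalli and Nedi\'c \cite{WVN} turned this expectation into a precise problem. At each time $n=1,2,\ldots$, one draws $K_n$ stochastic gradients of an $m$-strongly convex function $f_n$ and outputs an approximation $x_n$ of
\[
\theta_n \triangleq \arg\min_{x\in\R^d} f_n(x).
\]
At every time, the output must satisfy the \emph{mean criterion}
\begin{equation}\label{eq:mean}
\E[f_n(x_n)]-f_n(\theta_n)\le\epsilon
\end{equation}
or the \emph{in high probability (IHP) criterion}
\begin{equation}\label{eq:ihp}
\Prob\{f_n(x_n)-f_n(\theta_n)>\epsilon\}\le p .
\end{equation}
In \cite{WVN}, the minimizers obey $\|\theta_n-\theta_{n-1}\|\le\rho$, and $K_n$ is computed from an estimate of $\rho$. With $\rho$ unknown, the guarantee is asymptotic and needs step lengths that are constant or statistically regular. That paper asks how many samples are necessary, but it proves no lower bound.

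The answer is not a function of $\rho$. An oscillation, a random walk and an adversarial path can have the same step length and very different costs. We identify the quantity that does determine the cost. Let $\sigma^2$ bound the variance of the gradient noise in each direction, and put
\begin{equation}\label{eq:units}
\delta\triangleq\sqrt{\frac{2\epsilon}{m}},\qquad K_0\triangleq\frac{\sigma^2}{2m\epsilon},\qquad N_T\triangleq\sum_{n=1}^T\E[K_n].
\end{equation}
Solving one problem from scratch takes order $dK_0$ samples. Our main result is that
\begin{equation}\label{eq:main}
N_T\;\asymp\;K_0\Big(T\sqrt d\;+\;\text{description length of }\theta_1,\ldots,\theta_T\text{ at resolution }\delta\Big).
\end{equation}
The first term pays for checking each output. The second pays $K_0$ samples for each nat needed to describe the trajectory.

Relation \eqref{eq:main} holds for individual trajectories, in the sense of a coding theorem. Every code, represented by a prior, yields a tracker with at most this cost. That tracker is accurate on all problems, so a wrong prior costs samples and never accuracy. Conversely, every tracker that is accurate on all problems yields a code for which it pays at least this cost, simultaneously on all trajectories with steps of length $O(\delta)$. The two statements together describe which sample costs are attainable as functions of the trajectory.

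The equivalence has three limits. It is up to factors of the condition number $\kappa$, and the two directions use resolutions that differ by a factor $O(\kappa)$. It concerns unconstrained minimizers. It counts samples only, and our tracker need not be computationally efficient for a general prior.

Section~\ref{sec:form} gives the model. Section~\ref{sec:known} builds a tracker from a prior, and Section~\ref{sec:converse} builds a prior from a tracker. Section~\ref{sec:unknown} treats arbitrary classes of trajectories, random trajectories with an unknown law, and abrupt changes. Section~\ref{sec:examples} works out examples. The longer proofs follow the references.

\subsection{Related Work}

The closest work is \cite{WVN} and its sequel \cite{WBV}, which choose sample sizes to meet \eqref{eq:mean}. Most other work fixes the sampling rate and studies the resulting error. Cutler, Drusvyatskiy and Harchaoui \cite{Cutler} give finite-time bounds for stochastic gradient descent in terms of the drift per step. Matching upper and lower bounds are known for particular classes, such as bounded variation of the objectives \cite{Besbes}, bounded speed in regression \cite{Demidovich}, and bounded squared variation in a scalar Gaussian model \cite{Khodadadian}. Window selection adapts to unknown drift \cite{Mazzetto,Huang}. Data-dependent stopping rules for a single problem are studied in \cite{Aolaritei}.

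Online optimization allows richer comparator sequences, through families of dynamical models \cite{Hall}, kernels \cite{Jacobsen}, or exponential weights over a cover \cite{Xu}. These are bounds on cumulative regret. They neither guarantee accuracy at a given time nor choose how much to sample.

Entropy governs minimax rates in nonsequential estimation \cite{YangBarron}, and rate-distortion theory gives lower bounds on filtering error \cite{ZakaiZiv}. Data-rate theorems \cite{Savkin,Liberzon} equate the bit rate needed to follow a dynamical system with an entropy. In those theorems an encoder sees the state and chooses what to send. Here there is no encoder: the tracker sees only noisy gradients of functions whose shapes are unknown and may change arbitrarily.

Several of our tools have earlier sources. Querying the median of a weight distribution is the idea of probabilistic bisection \cite{Horstein,Frazier} and of noisy search in graphs \cite{Emamjomeh}. The relative entropy potential is standard for exponential weights \cite{Hoeven}, and logarithmic damping of heavy tails is due to Catoni \cite{Catoni}. That a mean can be tested with order $\sqrt d$ samples, and no fewer, is classical \cite{Ingster,ChenQin}, and the same phenomenon limits honest confidence balls \cite{Li}. Measuring lossy code length by the prior mass of a ball follows \cite{Kontoyiannis}, and Theorem~\ref{thm:universal} is modelled on universal lossy coding \cite{Ziv}.

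The contribution here is the two-sided relation \eqref{eq:main}. We know of no earlier characterization of the sample cost of tracking for a general class of trajectories, a general random process, or individual trajectories.

\section{Problem Formulation}\label{sec:form}

\subsection{Assumptions}

A \emph{problem} is a sequence of functions $f_n:\R^d\to\R$ and gradient oracles, fixed in advance. The constants $m,M,\sigma,\epsilon>0$ are known, and the following conditions hold.
\begin{description}
\item[A.1] Each $f_n$ is twice continuously differentiable, with $mI\preceq\nabla^2f_n\preceq MI$.
\item[A.2] A query at $x$ during time $n$ returns a fresh random vector with mean $\nabla f_n(x)$ and covariance at most $\sigma^2I$. Given the past, its law depends only on $n$ and $x$.
\item[A.3] The target is below the noise level, that is, $K_0\ge1$.
\end{description}
No relation between the functions at different times is assumed. We write $\kappa\triangleq M/m$ and $\gamma\triangleq m\delta$, so that $K_0=\sigma^2/\gamma^2$. The \emph{trajectory} of a problem is $\theta=(\theta_1,\theta_2,\ldots)$. We set $\theta_0=0$ and
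\[
\rho_T(\theta)\triangleq\max_{1\le n\le T}\|\theta_n-\theta_{n-1}\| .
\]
The letters $c$ and $C$ denote positive absolute constants, which we do not optimize. Logarithms are natural.

A \emph{tracker} is a possibly randomized rule that, at each time $n$, queries adaptively, stops after an almost surely finite number $K_n$ of queries, and outputs $x_n$. It is \emph{reliable} if \eqref{eq:mean} holds for every $n$ on every problem.

The \emph{Gaussian problem} with trajectory $\theta$ has $f_n(x)=\frac m2\|x-\theta_n\|^2$ and gradient noise $\mathcal N(0,\sigma^2I)$. Wherever it is made, a query is equivalent to one observation from $\mathcal N(\theta_n,K_0\delta^2I)$. For this problem \eqref{eq:mean} reads $\E\|x_n-\theta_n\|^2\le\delta^2$. All our lower bounds use only Gaussian problems.

In \cite{WVN}, $K_n$ is fixed before sampling begins at time $n$. We let it be a stopping time, since a reliable tracker can otherwise save nothing. To see this, fix the past in a Gaussian problem and draw $\theta_n$ from $\mathcal N(0,t^2I)$. With $K_n$ fixed in advance, the Bayes risk is $d/(K_n/(K_0\delta^2)+t^{-2})$. Jensen's inequality and $t\to\infty$ then force $\E[K_n]\ge dK_0$.

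\subsection{Description Length of the Minimizers}

A \emph{prior} is a probability measure $\nu$ on sequences $u=(u_1,u_2,\ldots)$ in $\R^d$. Let $\|u\|_T\triangleq\max_{n\le T}\|u_n\|$. The \emph{description length} of $\theta$ at resolution $r$ is
\[
\ell_T(\theta;\nu,r)\triangleq-\log\nu\{u:\|u-\theta\|_T\le r\}.
\]
We call the set in braces the \emph{tube} of radius $r$ around $\theta$. By Kraft's inequality, any prefix code that reproduces trajectories to within $r$ defines a prior whose description lengths are at most its code lengths.

We also use a relaxed length. With $\nu_T$ the law of $(u_1,\ldots,u_T)$ and $D$ the relative entropy, let
\begin{equation}\label{eq:relaxed}
\bar\ell_T(\theta;\nu,r)\triangleq\inf\Big\{\KL{Q}{\nu_T}\;:\;\int\|u_n-\theta_n\|^2\,dQ\le r^2\ \text{ for all }n\le T\Big\}.
\end{equation}
Taking $Q$ to be $\nu_T$ conditioned on the tube shows that $\bar\ell_T\le\ell_T$.

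\section{Tracking Analysis with a Prior Given}\label{sec:known}

\subsection{The Median Update}

The tracker keeps a probability measure $w$ on trajectories. Fix $\eta>0$ and let $\psi(v)\triangleq v/\sqrt{\|v\|^2+\eta^2}$. The function
\[
x\mapsto\int\Big(\sqrt{\|x-u_n\|^2+\eta^2}-\|u_n\|\Big)\,dw(u)
\]
is finite, differentiable, strictly convex and coercive. Its minimizer $x$ is a smoothed geometric median, which we call the \emph{median of $w$ at time $n$}. It satisfies
\begin{equation}\label{eq:median}
\int\psi(x-u_n)\,dw(u)=0 .
\end{equation}
Given two vectors $g',g$ and a parameter $\beta>0$, an \emph{update} replaces $w$ by the probability measure
\begin{equation}\label{eq:update}
dw^+(u)\propto\Big(t(u)+\sqrt{1+t(u)^2}\Big)\,dw(u),
\end{equation}
where
\[
t(u)\triangleq\Lambda\inprod{g}{\psi(x-u_n)},\qquad
\Lambda\triangleq\beta\Big(\sigma^2+\int\inprod{g'}{\psi(x-u_n)}^2\,dw(u)\Big)^{-1/2}.
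\]
When $g$ and $g'$ are stochastic gradients at $x$, the update favors trajectories that lie downhill from $x$. By \eqref{eq:median}, it preserves the total weight to first order. The second sample $g'$ shortens the step when the gradient is large. Only one-dimensional projections of the noise enter, so the analysis of the update does not involve $d$.

\subsection{Mean and IHP Criteria}

Algorithm~\ref{alg} alternates updates with a test that does not depend on the prior. In it, $\nu^0$ is the law of a sequence of independent $\mathcal N(0,I)$ vectors, which is included so that every tube has positive weight.

\begin{algorithm}[ht]
\caption{Tracking with a prior}\label{alg}
\begin{algorithmic}
\REQUIRE A prior $\nu$ and an odd integer $q\ge1$
\STATE Set $w=(\nu+\nu^0)/2$, \ $\eta=\delta/\sqrt\kappa$, \ $\beta=10^{-4}(\kappa K_0)^{-1/2}$, \ $b=\lceil144\sqrt d\,K_0\rceil$.
\STATE At each time $n$, run the following epochs $j=0,1,2,\ldots$, always keeping the current $w$.
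\STATE 1. Perform $q2^jb$ updates \eqref{eq:update}, each with two fresh gradients $g',g$ drawn at the current median.
\STATE 2. Choose $y$ uniformly from the $q2^jb$ medians queried in this epoch.
\STATE 3. For $i=1,\ldots,q$, compute $W_i=\inprod{G_i}{G_i'}$, where each of $G_i,G_i'$ averages $2^jb$ fresh gradients at $y$.
\STATE 4. If $W_i\le\gamma^2/4$ for a majority of $i$, output $x_n=y$ and go to time $n+1$. Otherwise start epoch $j+1$.
\end{algorithmic}
\end{algorithm}

From now on, $r_0\triangleq\delta/(100\kappa)$.

\begin{thm}\label{thm:upper}
For every prior $\nu$, Algorithm~\ref{alg} is reliable and satisfies \eqref{eq:ihp} with $p=4\cdot2^{-q}$ at every time. On every problem with trajectory $\theta$, and for every $T\ge1$,
\[
N_T\le CK_0\Big(qT\sqrt d+\kappa\big(1+\bar\ell_T(\theta;\nu,r_0)\big)\Big).
\]
In particular, the same bound holds with $\ell_T$ in place of $\bar\ell_T$.
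\end{thm}
\begin{proof}See Section~\ref{app:upper}.\end{proof}

No bound on the steps or on the gradients is required, and the tracker does not know $T$. The confidence level affects only the checking term. The prior may come from a code that sees the whole trajectory before describing it, although the tracker is causal. Below we take $q=1$.

\section{Extracting a Prior from a Tracker}\label{sec:converse}

We next show that compression is the only way to save samples on slow trajectories.

\begin{thm}\label{thm:lower}
For every tracker there is a prior $\nu$ such that the following holds for all $\theta$ and $T$, with $K_n$ and $N_T$ referring to the Gaussian problem with trajectory $\theta$.
\begin{enumerate}
\item If the tracker meets \eqref{eq:mean} on this problem for all $n\le T$, then
\[
\ell_T(\theta;\nu,20\delta)\le T+2\cdot10^4\Big(1+\frac{\rho_T(\theta)}{\delta}\Big)^2\frac{N_T}{K_0}.
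\]
\item If the tracker meets \eqref{eq:mean} on all Gaussian problems, then $\E[K_n]\ge K_0\sqrt d/256$ for every $n$.
\end{enumerate}
Consequently, a reliable tracker satisfies
\begin{equation}\label{eq:lower}
N_T\ge cK_0\Big(T\sqrt d+\frac{\ell_T(\theta;\nu,20\delta)}{(1+\rho_T(\theta)/\delta)^2}\Big).
\end{equation}
\end{thm}
\begin{proof}See Section~\ref{app:lower}.\end{proof}

Two obstacles arise in the first part. A tracker may sample most heavily in the rare runs in which its error is large, and its samples then carry more information. We remove this correlation by simulating two copies of the tracker, each fed with data centered at the other's last output. Also, \eqref{eq:mean} lets the tracker miss at a constant fraction of times, whereas a tube allows no miss. Repairing each miss directly would cost order $d$ nats. We repair all of them at a constant-factor cost by using the median update a second time.

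Theorems~\ref{thm:upper} and~\ref{thm:lower} can be composed. Take any reliable tracker and extract its prior. Run Algorithm~\ref{alg} with that prior and the target $(2000\kappa)^2\epsilon$, assuming that this target satisfies A.3. On every problem with $\rho_T(\theta)\le\delta$, the new tracker uses at most $C$ times the samples that the old one uses on the Gaussian problem with the same trajectory. Up to these factors, designing a tracker is the same as choosing a prior.

\section{Tracking Analysis with the Motion of the Minimizers Unknown}\label{sec:unknown}

\subsection{Arbitrary Classes of Trajectories}

For a set $\Theta$ of trajectories, the metric entropy $H_T(\Theta;r)$ is the logarithm of the least number of tubes of radius $r$ that cover $\Theta$.

\begin{thm}\label{thm:class}
Given classes $\Theta_1,\Theta_2,\ldots$, there is one reliable tracker such that, for all $i$ and $T$ and every problem with trajectory in $\Theta_i$,
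\[
N_T\le C\kappa K_0\big(T\sqrt d+H_T(\Theta_i;r_0)+\log i\big).
\]
Conversely, let $\Theta$ be a nonempty class on which $\rho_T\le\delta$. For every reliable tracker, some Gaussian problem with trajectory in $\Theta$ has
\[
N_T\ge cK_0\big(T\sqrt d+H_T(\Theta;40\delta)\big).
\]
\end{thm}
\begin{proof}
For each pair $(i,T)$, take the uniform law on the centers of a minimal cover of $\Theta_i$ at radius $r_0$, or any law if there is no finite cover. Mix these laws with weights $1/(i(i+1)T(T+1))$ and apply Theorem~\ref{thm:upper}.

For the converse, take a maximal subset of $\Theta$ with pairwise $\|\cdot\|_T$-distances greater than $40\delta$. It is finite, and by maximality it has at least $\exp H_T(\Theta;40\delta)$ elements. The tubes of radius $20\delta$ around them are disjoint. One of these tubes therefore has mass at most $\exp(-H_T(\Theta;40\delta))$ under the prior of Theorem~\ref{thm:lower}, and \eqref{eq:lower} applies.
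\end{proof}

\subsection{Random Trajectories with an Unknown Law}

Now let the problem be drawn at random before tracking begins, and include this draw in the expectation defining $N_T$. The rate-distortion function of $\theta$ for maximal distortion, also called its epsilon entropy \cite{Posner}, is
\[
R_T(r)\triangleq\inf\big\{I(\theta_1,\ldots,\theta_T;u_1,\ldots,u_T):\|u-\theta\|_T\le r\text{ a.s.}\big\},\qquad
R(r)\triangleq\liminf_{T\to\infty}\frac{R_T(r)}{T}.
\]

\begin{thm}\label{thm:universal}
There is one reliable tracker such that, for every random problem whose increments $\theta_n-\theta_{n-1}$ form a bounded stationary sequence,
\[
\limsup_{T\to\infty}\frac{N_T}{T}\le CK_0\big(\sqrt d+\kappa R(r_0/2)\big).
\]
If the increments have length at most $\delta$, then every reliable tracker, including one designed for the law of $\theta$, satisfies on the Gaussian problem
\[
\liminf_{T\to\infty}\frac{N_T}{T}\ge cK_0\big(\sqrt d+R(20\delta)\big).
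\]
\end{thm}
\begin{proof}See Section~\ref{app:unknown}.\end{proof}

No independence, mixing or ergodicity of the increments is assumed.

\subsection{Abrupt Changes}

Some loss in \eqref{eq:lower} for long steps is unavoidable, because widely separated Gaussian means are easy to distinguish however many there are. For such trajectories we compare directly with an arbitrary tracker for the Gaussian problem.

\begin{thm}\label{thm:abrupt}
Let $\mathcal A$ be any tracker for Gaussian problems, and let $N^{\mathcal A}_T(\theta)$ be its cost on trajectory $\theta$. Let $J\ge0$ be an integer with $4^J\le K_0$. There is a reliable tracker with the following property. If the outputs of $\mathcal A$ on $\theta$ satisfy $\E\|x_n-\theta_n\|^2\le r_0^2$ for $n\le T$, then on every problem with trajectory $\theta$,
\[
N_T\le C\kappa\bigg(JN_T^{\mathcal A}(\theta)+K_0T\sqrt d+\frac{dK_0}{4^J}\sum_{n=1}^T\log\Big(3+\frac{\|\theta_n-\theta_{n-1}\|}{r_0}\Big)\bigg).
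\]
\end{thm}
\begin{proof}See Section~\ref{app:unknown}.\end{proof}

If $\epsilon$ is small enough that $K_0\ge d$, we can take $J=\lfloor\log_4d\rfloor$, and then $d/4^J<4$. If $\mathcal A$ is accurate on all trajectories, then $K_0T\sqrt d\le CN_T^{\mathcal A}(\theta)$ by Theorem~\ref{thm:lower}. In this case unknown function shapes and heavy-tailed noise raise the cost by a factor $O(\kappa\log 2d)$, plus a term logarithmic in the jump sizes.

\section{Examples}\label{sec:examples}

\subsection{Four Kinds of Motion}

In this section $\kappa$ is fixed, implied constants may depend on it, and $0<\rho\le\delta$. Table~\ref{tab} gives the optimal long-run cost of reliable tracking. By mixing priors, one tracker attains all four rows, and it need not know $\rho$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|}
\hline
Motion of the minimizers & Order of $N_T/(TK_0)$ as $T\to\infty$\\ \hline
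Worst path with steps of length at most $\rho$ & $\sqrt d+d\rho/\delta$\\
Random walk with steps uniform on the sphere of radius $\rho$ & $\sqrt d+d\rho^2/\delta^2$\\
Sum of $k$ sinusoids with unknown frequencies and bounded amplitudes & $\sqrt d$\\
Orbit of a given continuous map of a compact set to itself & at most $\sqrt d+h_{\rm top}$\\ \hline
\end{tabular}
\caption{Samples per time step. Here $h_{\rm top}$ is the topological entropy of the map.}\label{tab}
\end{table}

One prior gives the upper bounds in the first two rows. It starts at $0$ and tosses a fair coin at each time. On heads, it moves to a uniform point of an $(r_0/2)$-net of the ball of radius $r_0+\delta$ around its position. This net has $e^{O(d)}$ points. To stay in the tube, it suffices to move to a net point within $r_0/2$ of $\theta_n$ whenever $\theta_n$ is more than $r_0/2$ from where it was at the last move. Hence $\ell_T(\theta;\nu,r_0)$ is at most $T\log2$ plus $O(d)$ per move. There are at most $2T\rho/r_0$ moves. For the random walk, Wald's second identity shows that the mean time between moves is at least $r_0^2/(4\rho^2)$. By the renewal theorem, their long-run rate is then at most $4\rho^2/r_0^2$.

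For the lower bound in the first row, choose $2^d$ vectors in the unit ball at mutual distance at least $1/2$. On each block of $\lceil200\delta/\rho\rceil$ times, let every step equal $\rho$ times one of these vectors. Distinct paths are at least $100\delta$ apart at the end of the first block in which they differ. Theorem~\ref{thm:class} gives the bound.

For the second row, let $S$ be the displacement over a block of $a=\lceil(300\delta/\rho)^2\rceil$ times. Since $\E\|S\|^2=a\rho^2$ and $\E\|S\|^4\le3a^2\rho^4$, the Paley--Zygmund inequality gives $\Prob\{\|S\|\ge200\delta\}\ge1/12$. Given such a value of $\|S\|$, the direction of $S$ is uniform, so any ball of radius $40\delta$ has conditional probability at most $e^{-cd}$. By Jensen's inequality and identity \eqref{eq:rd} below, any variable within $40\delta$ of $S$ carries at least $cd/12$ nats about it. The blocks are independent, so $R(20\delta)\ge cd/(12a)$, and Theorem~\ref{thm:universal} applies.

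In the third row, a frequency grid with spacing of order $1/T$ and a fixed grid of amplitudes give $H_T=O(\log T)$, with the other parameters fixed. In the fourth, $\limsup_T H_T/T\le h_{\rm top}$ by Bowen's definition \cite{Bowen}.

\subsection{Comparison with the Kalman Filter}

The simulations in \cite{WVN} show that a Kalman filter performs well when its model is right and loses accuracy when it is wrong. Theorem~\ref{thm:abrupt} applies with $\mathcal A$ equal to such a filter, under any sampling schedule. On the trajectories that the filter follows accurately, the resulting tracker inherits its sample cost up to the stated terms, even for nonquadratic functions and non-Gaussian noise. On all other trajectories it still meets \eqref{eq:mean}.

\section{Conclusion}

For well-conditioned problems with slowly moving minimizers, staying accurate costs order $K_0\sqrt d$ samples per time step, plus order $K_0$ samples per nat in the description of the trajectory. Minimax, average-case and universal tracking all reduce in this way to questions about compression. It remains open to find the exact dependence on $\kappa$, to decide whether the factor $\log d$ for abrupt changes is necessary, and to treat minimizers on the boundary of a constraint set. It would also be useful to know which priors admit an efficient implementation.

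\begin{thebibliography}{99}\small
\bibitem{WVN} C.~Wilson, V.~Veeravalli, and A.~Nedi\'c, ``Adaptive sequential stochastic optimization,'' arXiv:1610.01970, 2016.
\bibitem{WBV} C.~Wilson, Y.~Bu, and V.~Veeravalli, ``Adaptive sequential machine learning,'' arXiv:1904.02773, 2019.
\bibitem{Cutler} J.~Cutler, D.~Drusvyatskiy, and Z.~Harchaoui, ``Stochastic optimization under distributional drift,'' \emph{J. Mach. Learn. Res.}, vol.~24, 2023.
\bibitem{Besbes} O.~Besbes, Y.~Gur, and A.~Zeevi, ``Non-stationary stochastic optimization,'' \emph{Oper. Res.}, vol.~63, 2015.
\bibitem{Demidovich} Y.~Demidovich and P.~Richt\'arik, ``Drift, computation, and prediction: Toward an optimization foundation for continual learning,'' arXiv:2612.43520.
\bibitem{Khodadadian} S.~Khodadadian, ``Stochastic tracking of drifting affine fixed points,'' arXiv:2610.25699, 2026.
\bibitem{Mazzetto} A.~Mazzetto and E.~Upfal, ``An adaptive algorithm for learning with unknown distribution drift,'' in \emph{NeurIPS}, 2023.
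\bibitem{Huang} C.~Huang and K.~Wang, ``A stability principle for learning under non-stationarity,'' arXiv:2310.18304, 2023.
\bibitem{Aolaritei} L.~Aolaritei, L.~L\'evy, F.~Bach, and M.~I. Jordan, ``Beyond optimal rates in stochastic optimization: Trajectory-adaptive stopping rules,'' arXiv:2608.25551, 2026.
\bibitem{Hall} E.~Hall and R.~Willett, ``Online optimization in dynamic environments,'' arXiv:1307.5944, 2013.
\bibitem{Jacobsen} A.~Jacobsen, A.~Rudi, F.~Orabona, and N.~Cesa-Bianchi, ``Dynamic regret reduces to kernelized static regret,'' in \emph{NeurIPS}, 2025.
\bibitem{Xu} Y.~Xu, ``Online control via counterfactual tracking,'' arXiv:2607.13029, 2026.
\bibitem{YangBarron} Y.~Yang and A.~Barron, ``Information-theoretic determination of minimax rates of convergence,'' \emph{Ann. Statist.}, vol.~27, 1999.
\bibitem{ZakaiZiv} M.~Zakai and J.~Ziv, ``Lower and upper bounds on the optimal filtering error of certain diffusion processes,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, 1972.
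\bibitem{Savkin} A.~Savkin, ``Analysis and synthesis of networked control systems: Topological entropy, observability, robustness and optimal control,'' \emph{Automatica}, vol.~42, 2006.
\bibitem{Liberzon} D.~Liberzon and S.~Mitra, ``Entropy and minimal bit rates for state estimation and model detection,'' \emph{IEEE Trans. Autom. Control}, vol.~63, 2018.
\bibitem{Horstein} M.~Horstein, ``Sequential transmission using noiseless feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~9, 1963.
\bibitem{Frazier} P.~Frazier, S.~Henderson, and R.~Waeber, ``Probabilistic bisection converges almost as quickly as stochastic approximation,'' arXiv:1612.03964, 2016.
\bibitem{Emamjomeh} E.~Emamjomeh-Zadeh, D.~Kempe, and V.~Singhal, ``Deterministic and probabilistic binary search in graphs,'' in \emph{STOC}, 2016.
\bibitem{Hoeven} D.~van der Hoeven, T.~van Erven, and W.~Kot{\l}owski, ``The many faces of exponential weights in online learning,'' in \emph{COLT}, 2018.
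\bibitem{Catoni} O.~Catoni, ``Challenging the empirical mean and empirical variance: A deviation study,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~48, 2012.
\bibitem{Ingster} Yu.~Ingster and I.~Suslina, \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{ChenQin} S.~X. Chen and Y.-L. Qin, ``A two-sample test for high-dimensional data with applications to gene-set testing,'' \emph{Ann. Statist.}, vol.~38, 2010.
\bibitem{Li} K.-C. Li, ``Honest confidence regions for nonparametric regression,'' \emph{Ann. Statist.}, vol.~17, 1989.
\bibitem{Kontoyiannis} I.~Kontoyiannis and J.~Zhang, ``Arbitrary source models and Bayesian codebooks in rate-distortion theory,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.
\bibitem{Ziv} J.~Ziv, ``Coding of sources with unknown statistics, Part II: Distortion relative to a fidelity criterion,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, 1972.
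\bibitem{Posner} E.~Posner and E.~Rodemich, ``Epsilon entropy and data compression,'' \emph{Ann. Math. Statist.}, vol.~42, 1971.
\bibitem{Bowen} R.~Bowen, ``Entropy for group endomorphisms and homogeneous spaces,'' \emph{Trans. Amer. Math. Soc.}, vol.~153, 1971.
\end{thebibliography}

\section{Proofs for Analysis with a Prior Given}\label{app:upper}

Updates made up to time $T$ depend only on $u_1,\ldots,u_T$. We therefore fix $T$ and identify $w$ with its marginal on these coordinates.

\subsection{One Update}

The following lemma is used in both directions of the coding theorem. We write $a_+$ and $a_-$ for the positive and negative parts of $a$.

\begin{lem}\label{lem:update}
Let $0<\beta\le1/10$, and let $x$ be the median of $w$ at time $n$. Let $g',g$ be independent, each with mean $h$ and covariance at most $\sigma^2I$. Put $a(u)=\inprod{h}{\psi(x-u_n)}$ and $s=\sqrt{\sigma^2+\|h\|^2}$. Suppose that $\KL Qw<\infty$ and
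\begin{equation}\label{eq:c1}
\int a_-\,dQ\le\beta\sigma .
\end{equation}
Then $\E\,\KL Q{w^+}\le\KL Qw+4\beta^2$. If in addition
\begin{equation}\label{eq:c2}
Q\{a\ge200\beta s\}\ge1/2,
\end{equation}
then $\E\,\KL Q{w^+}\le\KL Qw-16\beta^2$.
\end{lem}
\begin{proof}
Let $Z$ be the normalizing constant in \eqref{eq:update}. Since $\log(t+\sqrt{1+t^2})=\arsinh t$,
\[
\KL Q{w^+}=\KL Qw+\log Z-\int\arsinh t\,dQ .
\]
The last two terms are integrable, because $|t|\le\beta\|g\|/\sigma$.

We first bound $\log Z$. By \eqref{eq:median}, $\int t\,dw=0$. Hence $Z=\int\sqrt{1+t^2}\,dw$ and $\log Z\le\frac12\int t^2\,dw$. Define
\[
V=\sigma^2+\int\inprod{g'}{\psi(x-u_n)}^2dw,\qquad Y=\int\inprod{g'-h}{\psi(x-u_n)}^2dw .
\]
Then $\Lambda^2=\beta^2/V$ and $\sigma^2+\int a^2dw\le2V+2Y$. As $\|\psi\|\le1$, we also have $\E[Y]\le\sigma^2$ and $\E[V]\le2s^2$. Conditioning on $g'$ gives
\[
\E[\log Z]\le\frac12\,\E\Big[\Lambda^2\Big(\sigma^2+\int a^2dw\Big)\Big]\le\beta^2\,\E\Big[1+\frac Y{\sigma^2}\Big]\le2\beta^2 .
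\]

Next, given $g'$, the variable $t(u)$ has mean $\Lambda a(u)$ and variance at most $\Lambda^2\sigma^2\le\beta^2$. Since $|\arsinh''|\le1/2$ and $|\arsinh z|\le|z|$, Taylor's theorem gives
\[
\E[\arsinh t(u)\mid g']\ge\arsinh(\Lambda a(u))-\frac{\beta^2}4\ge\arsinh(\Lambda a_+(u))-\frac\beta\sigma a_-(u)-\frac{\beta^2}4 .
\]
Together with \eqref{eq:c1}, these bounds yield
\[
\E\,\KL Q{w^+}\le\KL Qw+4\beta^2-\int\E[\arsinh(\Lambda a_+)]\,dQ ,
\]
which proves the first claim.

By Markov's inequality, $V\le4s^2$ with probability at least $1/2$. On this event, $a(u)\ge200\beta s$ implies $\Lambda a(u)\ge100\beta^2$. Moreover $100\beta^2\le1$, and $\arsinh z\ge0.8z$ on $[0,1]$. Under \eqref{eq:c2}, the last integral is thus at least $\frac14\cdot80\beta^2=20\beta^2$.
\end{proof}

Call a point $x$ \emph{bad} at time $n$ if $\|\nabla f_n(x)\|>\gamma/4$.

\begin{lem}\label{lem:geometry}
Take $\eta$ and $\beta$ as in Algorithm~\ref{alg}, and let $h=\nabla f_n(x)$. If $\int\|u_n-\theta_n\|^2dQ\le r_0^2$, then \eqref{eq:c1} holds for every $x$, and \eqref{eq:c2} holds for every bad $x$.
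\end{lem}
\begin{proof}
By convexity and A.1,
\[
\inprod h{x-u_n}\ge f_n(x)-f_n(u_n)\ge f_n(\theta_n)-f_n(u_n)\ge-\tfrac M2\|u_n-\theta_n\|^2 .
\]
Therefore $\int a_-\,dQ\le Mr_0^2/(2\eta)=\beta\sigma/2$, which gives \eqref{eq:c1}.

Now let $x$ be bad and put $v=x-\theta_n$. Integrating the Hessian along the segment from $\theta_n$ to $x$ gives $h=Hv$, with $H$ symmetric and $mI\preceq H\preceq MI$. Thus $\inprod hv\ge m\|v\|^2$ and $\inprod hv\ge\|h\|^2/M$. In terms of $L=\inprod hv/\|h\|$, it follows that
\[
\frac{\|h\|}M\le L\le\|v\|\le\sqrt\kappa\,L,\qquad \eta=\frac{\sqrt\kappa\,\gamma}M\le4\sqrt\kappa\,L,\qquad 2r_0=\frac\gamma{50M}\le\frac L2 .
\]
With $Q$-probability at least $3/4$ we have $\|u_n-\theta_n\|\le2r_0$. For such $u$,
\[
a(u)\ge\frac{\|h\|(L-2r_0)}{\|v\|+2r_0+\eta}\ge\frac{\|h\|}{11\sqrt\kappa}.
\]
Finally, $\sigma^2=K_0\gamma^2\le16K_0\|h\|^2$, so A.3 gives $s^2\le17K_0\|h\|^2$. Since $11\sqrt{17}<50$, we obtain $a(u)\ge s/(50\sqrt{\kappa K_0})=200\beta s$.
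\end{proof}

\subsection{The Test}

\begin{lem}\label{lem:test}
Condition on everything before step 3 of epoch $j$, and let $z=\|\nabla f_n(y)\|^2/\gamma^2$. If $y$ is not bad, it is rejected with probability at most $1/4$. If $z\ge1/2$, it is accepted with probability at most $\min\{2p_j,(4p_j)^{q/2}\}$, where $p_j=2^{-j}/(16z)$.
\end{lem}
\begin{proof}
Let $h$ and $\Sigma$ be the mean and covariance of one gradient at $y$. Put $k=2^jb$ and $\alpha=2^{-j}/144$. The variables $W_i/\gamma^2$ are independent, with mean $z$ and variance
\[
\frac1{\gamma^4}\Big(\frac{2h^\top\Sigma h}k+\frac{\operatorname{tr}(\Sigma^2)}{k^2}\Big)\le\frac{2K_0z}k+\frac{dK_0^2}{k^2}\le2\alpha z+\alpha^2 .
\]
If $z\le1/16$, Chebyshev's inequality gives $\Prob\{W_i>\gamma^2/4\}\le(16/3)^2(\alpha/8+\alpha^2)\le1/8$. If $z\ge1/2$, it gives
\[
\Prob\{W_i\le\gamma^2/4\}\le\frac{2\alpha z+\alpha^2}{(z/2)^2}\le\frac{9\alpha}z=p_j .
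\]
Suppose that $q$ independent events each have probability at most $p'\le1$. A majority of them occurs with probability at most $2p'$ by Markov's inequality, and at most $2^q(p')^{q/2}$ by a union bound. Both claims follow.
\end{proof}

\subsection{Counting the Samples}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $Q$ satisfy the constraint in \eqref{eq:relaxed} with $r=r_0$, and suppose that its relative entropy $D_0$ with respect to the initial $w$ is finite. Such a $Q$ always exists, namely $\nu^0_T$ conditioned on the tube. Let $D_n$ be the expectation of $\KL Qw$ at the end of time $n$. Assume inductively that time $n-1$ ends almost surely and that $D_{n-1}<\infty$.

Write $B_j=q2^jb$. At time $n$, let $I_j$ be the indicator that epoch $j$ is run, and let $F_j$ be the number of updates made at bad medians in that epoch. Given these updates, $y$ is bad with probability $F_j/B_j$. Lemma~\ref{lem:test} therefore gives
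\[
B_{j+1}\E[I_{j+1}]\le2B_j\,\E\Big[\frac{F_j}{B_j}+\frac{I_j}4\Big]=2\E[F_j]+\frac12B_j\E[I_j].
\]
Let $U^{(k)}=\sum_{j\le k}B_j\E[I_j]$ and $F^{(k)}=\sum_{j\le k}\E[F_j]$, both of which are finite. Summing the last display gives $U^{(k)}\le B_0+2F^{(k)}+U^{(k)}/2$, that is,
\[
4F^{(k)}\ge U^{(k)}-2B_0 .
\]

Consider $w$ after epoch $k$, or at the end of time $n$ if that comes first. By Lemmas~\ref{lem:update} and~\ref{lem:geometry}, applied conditionally to each update,
\[
0\le\E\,\KL Qw\le D_{n-1}+4\beta^2U^{(k)}-20\beta^2F^{(k)}\le D_{n-1}-\beta^2U^{(k)}+10\beta^2B_0 .
\]
Let $k\to\infty$. The expected number $U_n$ of updates at time $n$ is finite, so time $n$ ends almost surely. Fatou's lemma gives
\[
D_n+\beta^2U_n\le D_{n-1}+10\beta^2B_0 ,
\]
which completes the induction. Epoch $j$ uses $4B_j$ samples, so
\[
N_T=4\sum_{n\le T}U_n\le40qbT+4\cdot10^8\,\kappa K_0D_0 .
\]
Since $D_0\le\log2+\KL Q{\nu_T}$, taking the infimum over $Q$ proves the cost bound.

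For accuracy, let $z_n=\|\nabla f_n(x_n)\|^2/\gamma^2$. Strong convexity gives
\[
f_n(x_n)-f_n(\theta_n)\le\frac{\|\nabla f_n(x_n)\|^2}{2m}=z_n\epsilon .
\]
Summing Lemma~\ref{lem:test} over the epoch in which $x_n$ is accepted, we get
\[
\E[z_n]\le\frac12+\sum_{j\ge0}\frac{2^{-j}}8<1,\qquad
\Prob\{z_n>1\}\le\sum_{j\ge0}\Big(\frac{2^{-j}}4\Big)^{q/2}\le4\cdot2^{-q}.
\]
These prove \eqref{eq:mean} and \eqref{eq:ihp}.
\end{proof}

\section{Proofs for Extracting a Prior}\label{app:lower}

We use the chain rule and data processing for relative entropy in the following standard form. Suppose that one sequential rule is run in two experiments. The relative entropy between the two laws of any function of its transcript is at most the expected sum, in the first experiment, of the conditional relative entropies of its observations. For a query to a Gaussian problem with minimizer $v$ in the first experiment and $v'$ in the second, the summand is
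\begin{equation}\label{eq:klsample}
\frac{\|v-v'\|^2}{2K_0\delta^2}.
\end{equation}

\subsection{From a Tracker to a Relaxed Description}

\begin{lem}\label{lem:twocopy}
For every tracker there is a prior $\mu$ such that, whenever the tracker meets \eqref{eq:mean} for $n\le T$ on the Gaussian problem with trajectory $\theta$,
\[
\bar\ell_T(\theta;\mu,\delta)\le\Big(1+\frac{\rho_T(\theta)}\delta\Big)^2\frac{N_T}{K_0}.
\]
\end{lem}
\begin{proof}
Run two copies of the tracker with independent internal randomness. Both finish time $n-1$ before either starts time $n$. Denote their outputs by $x_n,x_n'$ and their sample counts by $K_n,K_n'$, and set $x_0=x_0'=0$.

In the \emph{reference experiment}, the first copy is answered at time $n$ as in a Gaussian problem with minimizer $x'_{n-1}$. The second is answered as in one with minimizer $x_{n-1}$. If a copy never stops, all remaining outputs are defined to be $0$. Let $\mu$ be the law of $(x_n)_{n\ge1}$. It depends on neither $\theta$ nor $T$.

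In the \emph{true experiment}, both copies receive independent answers from the Gaussian problem with trajectory $\theta$. The law $Q$ of $(x_1,\ldots,x_T)$ then satisfies the constraint in \eqref{eq:relaxed} with $r=\delta$. By \eqref{eq:klsample},
\[
\KL Q{\mu_T}\le\sum_{n=1}^T\frac{\E\big[K_n\|\theta_n-x'_{n-1}\|^2+K_n'\|\theta_n-x_{n-1}\|^2\big]}{2K_0\delta^2},
\]
where the expectation is in the true experiment. There the two copies are independent, so the expectation of each product factors. By Minkowski's inequality,
\[
\E\|\theta_n-x_{n-1}\|^2=\E\|\theta_n-x'_{n-1}\|^2\le(\delta+\rho_T(\theta))^2 ,
\]
and the claim follows.
\end{proof}

\subsection{From a Relaxed Description to a Tube}

\begin{lem}\label{lem:tube}
For every prior $\mu$ and every $r>0$, there is a prior $\nu$ such that, for all $\theta$ and $T$,
\[
\ell_T(\theta;\nu,20r)\le T+2\cdot10^4\,\bar\ell_T(\theta;\mu,r).
\]
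\end{lem}
\begin{proof}
Consider the following rule, which starts from $w=\mu$ and uses the parameters $\eta=r$, $\sigma=1$ and $\beta=1/400$. At time $n$, it computes the median $x$ and receives a bit. If the bit is $1$, it outputs $y_n=x$ and moves to time $n+1$. If the bit is $0$, it receives vectors $g',g$, performs the update \eqref{eq:update}, and repeats.

In the reference experiment, the bits are fair and the vectors are $\mathcal N(0,I)$, all independent. Let $\nu$ be the law of $(y_n)_{n\ge1}$.

In the true experiment, the bit is $1$ exactly when $\|x-\theta_n\|\le20r$. The vectors are independent $\mathcal N(h,I)$, where $h=(x-\theta_n)/\|x-\theta_n\|$.

Let $Q$ satisfy the constraint in \eqref{eq:relaxed}, with $\KL Q{\mu_T}<\infty$. We check the conditions of Lemma~\ref{lem:update} at an update in the true experiment, where $\|x-\theta_n\|>20r$ and $s=\sqrt2$. We have $|a|\le1$, and $a(u)<0$ requires $\|u_n-\theta_n\|>20r$. This event has $Q$-probability at most $1/400$, so \eqref{eq:c1} holds. With $Q$-probability at least $3/4$ we have $\|u_n-\theta_n\|\le2r$, and then
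\[
a(u)\ge\frac{\|x-\theta_n\|-2r}{\|x-\theta_n\|+3r}\ge\frac{18}{23}>200\beta s .
\]
Thus \eqref{eq:c2} holds too, and each update lowers $\KL Qw$ by at least $16\beta^2=10^{-4}$ in conditional expectation. Relative entropy is nonnegative. Stopping after $k$ updates and letting $k\to\infty$ shows that the expected number $U$ of updates up to time $T$ is at most $10^4\KL Q{\mu_T}$.

Now compare the two experiments up to time $T$. Each received vector contributes $1/2$ to their relative entropy, and each bit contributes $\log2$. The total is $U+(U+T)\log2\le2U+T$. The event $\|y-\theta\|_T\le20r$ has probability one in the true experiment. By data processing, its probability in the reference experiment is at least $e^{-2U-T}$. Taking the infimum over $Q$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemmas~\ref{lem:twocopy} and~\ref{lem:tube}, with $r=\delta$, give the first part.

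For the second part we use the mixture method of \cite{Ingster}. Fix $\theta$ and $n$, and let $k=\lfloor K_0\sqrt d/128\rfloor$. Let $v$ be uniform on $\{\pm8\delta/\sqrt d\}^d$, and let $\theta^v$ be $\theta$ with $\theta_n$ replaced by $\theta_n+v$. The event
\[
\mathcal E=\{K_n\le k,\ \|x_n-\theta_n\|\le4\delta\}
\]
is determined by the internal randomness, the observations before time $n$, and the first $k$ potential observations at time $n$. Only the last of these have a law that depends on $v$.

Let $P$ be the law of these data under $\theta$, and let $\bar P$ be their law under $\theta^v$, averaged over $v$. With $v'$ an independent copy of $v$,
\[
1+\chi^2(\bar P\,\|\,P)=\E\exp\Big(\frac{k\inprod v{v'}}{K_0\delta^2}\Big)=\cosh^d\Big(\frac{64k}{K_0d}\Big)\le\exp\Big(\frac{(64k)^2}{2K_0^2d}\Big)\le e^{1/8}.
\]
The total variation distance between $P$ and $\bar P$ is therefore at most $\frac12\sqrt{e^{1/8}-1}<\frac14$.

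On $\mathcal E$ we have $\|x_n-\theta_n-v\|\ge4\delta$. Accuracy on each $\theta^v$ and Markov's inequality give $\bar P(\mathcal E)\le1/16$. Accuracy on $\theta$ then gives
\[
\Prob\{K_n\le k\}\le P(\mathcal E)+\frac1{16}\le\frac38 .
\]
Hence $\E[K_n]\ge\frac58(k+1)\ge K_0\sqrt d/256$. In particular $T\le256N_T/K_0$, and combining the two parts proves \eqref{eq:lower}.
\end{proof}

\section{Proofs for Analysis with the Motion Unknown}\label{app:unknown}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Mutual information satisfies $I(\theta;u)=\min_\nu\E\,\KL{P_{u\mid\theta}}\nu$. Among laws carried by a given set, the relative entropy with respect to $\nu$ is minimized by conditioning $\nu$ on that set. Exchanging the two infima gives the standard identity
\begin{equation}\label{eq:rd}
R_T(r)=\inf_\nu\E[\ell_T(\theta;\nu,r)] .
\end{equation}
The lower bound follows by averaging \eqref{eq:lower} over $\theta$.

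For the upper bound, put $r=r_0/2$. Consider all pairs $(k,\pi)$, where $k\ge1$ and $\pi$ is a law on $(\R^d)^k$ with finitely many atoms, rational locations and rational masses. There are countably many such pairs. Each defines a prior by $u_0=0$ and
\[
u_{jk+i}=u_{jk}+e_j+v_{j,i},\qquad j\ge0,\quad1\le i\le k .
\]
Here $e_j$ is uniform on the ball of radius $5r/2$, the block $(v_{j,1},\ldots,v_{j,k})$ has law $\pi$, and all these draws are independent. Let $\nu$ mix these priors with fixed positive weights, and run Algorithm~\ref{alg} with $\nu$.

Fix a process $\theta$ and an integer $k$. By \eqref{eq:rd}, some law $\mu$ has $\E[\ell_k(\theta;\mu,r)]\le R_k(r)+1$. Since the increments are bounded, the tubes of radius $r$ around the possible values of $(\theta_1,\ldots,\theta_k)$ lie in one bounded set. Take a finite rational $(r/2)$-net of this set in the norm $\|\cdot\|_k$, and push $\mu$ forward to the nearest net point. Choose a rational law $\pi$ that is at least half of the resulting law at every atom. Then
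\[
\E[\ell_k(\theta;\pi,3r/2)]\le R_k(r)+2 .
\]

Under the prior defined by $(k,\pi)$, suppose that $\|u_{jk}-\theta_{jk}\|\le2r$. With probability $5^{-d}$, the point $u_{jk}+e_j$ is within $r/2$ of $\theta_{jk}$. If also $v_{j,i}$ is within $3r/2$ of $\theta_{jk+i}-\theta_{jk}$ for all $i\le k$, then the whole next block is within $2r$ of $\theta$. By stationarity, $(\theta_{jk+i}-\theta_{jk})_{i\le k}$ has the same law for every $j$. Therefore
\[
\E[\ell_T(\theta;\nu,r_0)]\le C_{k,\pi}+\lceil T/k\rceil\big(R_k(r)+2+d\log5\big),
\]
where $C_{k,\pi}$ comes from the mixing weight and does not depend on $T$. Divide by $T$ and let $T\to\infty$. Then let $k\to\infty$ along a sequence that attains $R(r)$. This shows that $\limsup_T\E[\ell_T(\theta;\nu,r_0)]/T\le R(r)$, and Theorem~\ref{thm:upper} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:abrupt}]
We run $J+1$ copies of Algorithm~\ref{alg} on separate samples, in the order $j=J,\ldots,0$ at each time, and report the output of level $0$. Level $j$ has target $4^j\epsilon$. Its value of $K_0$ is $4^{-j}K_0\ge1$, and its resolution is $2^jr_0\ge r_0$.

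Level $J$ uses a random walk from $0$ as its prior. The steps have density $(1+\|v\|/r_0)^{-(d+1)}/\omega$, where $\omega$ is the volume of a ball of radius $r_0$. This integrates to one because $d\int_0^\infty t^{d-1}(1+t)^{-d-1}dt=1$. If $\|u_{n-1}-\theta_{n-1}\|\le r_0$, then the steps that give $\|u_n-\theta_n\|\le r_0$ fill a ball of radius $r_0$. They have length at most $\|\theta_n-\theta_{n-1}\|+2r_0$. The description length of $\theta$ at resolution $r_0$ is thus at most
\[
(d+1)\sum_{n=1}^T\log\Big(3+\frac{\|\theta_n-\theta_{n-1}\|}{r_0}\Big).
\]
By Theorem~\ref{thm:upper}, the cost of level $J$ is covered by the last two terms of the claimed bound.

For $j<J$, let $y=(y_n)$ be the outputs of level $j+1$. Level $j$ uses the prior $\nu^y$, defined as the law of the outputs of $\mathcal A$ on the Gaussian problem with trajectory $y$. This choice is causal. During time $n$, Algorithm~\ref{alg} needs only the prior law of $(u_1,\ldots,u_n)$, and under $\nu^y$ that law depends only on $y_1,\ldots,y_n$.

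The sequence $y$ is independent of the randomness used at level $j$. Conditionally on $y$, level $j$ is therefore Algorithm~\ref{alg} with a fixed prior. By Theorem~\ref{thm:upper}, every level is reliable for its own target. In particular, level $0$ is reliable, and strong convexity gives $\E\|y_n-\theta_n\|^2\le4^{j+1}\delta^2$.

Let $Q$ be the law of the first $T$ outputs of $\mathcal A$ on the Gaussian problem with trajectory $\theta$. Let $k_n$ be its expected number of queries at time $n$ on that problem. Neither depends on $y$, and by hypothesis $Q$ satisfies the constraint in \eqref{eq:relaxed} with $r=r_0$. By \eqref{eq:klsample},
\[
\E[\bar\ell_T(\theta;\nu^y,r_0)]\le\E\,\KL Q{\nu^y_T}\le\sum_{n=1}^T\frac{k_n\,\E\|y_n-\theta_n\|^2}{2K_0\delta^2}\le\frac{2\cdot4^jN_T^{\mathcal A}(\theta)}{K_0}.
\]
By Theorem~\ref{thm:upper}, level $j$ costs at most
\[
C4^{-j}K_0(T\sqrt d+\kappa)+C\kappa N_T^{\mathcal A}(\theta).
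\]
Summing over $j<J$ proves the theorem.
\end{proof}

\end{document}
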